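\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ev}{\hat v}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\opt}{\textnormal{\textsc{Unfair-Opt}}}

\begin{document}

\title{Individually-Fair Position Auctions for Arbitrary Sets of Slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider sponsored search with separable click through rates, and pairs of users who have the same slot-specific rates and whose effective values agree up to a factor $\lambda$. Chawla, Rezvan and Sauerberg \cite{CRS} gave a truthful auction that loses at most a fraction $c_\ell=\ell^\ell/(1+\ell)^{1+\ell}$ of the optimal welfare. In it, the two users' chances of seeing a given ad differ by at most $f_\ell(\lambda)=1-\lambda^{-2\ell}$ on every prefix of the slots, and by at most $2f_\ell(\lambda)$ on every single slot. We strengthen this guarantee to \emph{arbitrary sets} of slots. For all $\ell>0$ and $\eps\in(0,1]$, we give a universally truthful auction with loss at most $(1+\eps)c_\ell$ in which the difference is at most $f_\ell(\lambda)$ on every interval of slots and at most $Cf_\ell(\lambda)$ on every set of slots. The factor $C$ depends only on $\ell$ and $\eps$, whereas the auction of \cite{CRS} needs $C=\Omega(\log k)$ on some instances with $k$ slots. Our allocation depends on the slot-specific rates. We prove that this is unavoidable for a truthful auction whose welfare and set-fairness guarantees do not degrade with the number of slots.
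\end{abstract}

\section{Introduction}\label{sec:intro}

An ad auction is individually fair if users who attract similar bids are shown similar ads. Ranking by bid fails this test, because an arbitrarily small change in the bids can reorder the page. Randomization repairs the failure at some cost in welfare, and the question is how much fairness a given cost can buy.

For one slot, Chawla and Jagadeesan \cite{CJ} introduced \emph{inverse proportional allocation} (IPA). If all values change by a factor of at most $\lambda$, then IPA with parameter $\ell>0$ changes each ad's probability by at most $f_\ell(\lambda)$. It obtains a $1-c_\ell$ fraction of the optimal welfare. Here
\[
f_\ell(\lambda)=1-\lambda^{-2\ell},\qquad c_\ell=\frac{\ell^\ell}{(1+\ell)^{1+\ell}}=\max_{0\le \tau\le1}\tau^\ell(1-\tau).
\]
They also showed that with $n$ advertisers no equally stable rule guarantees more than $1-c_\ell+1/n$. The main result of Chawla, Rezvan and Sauerberg \cite[Theorems 3.2, 3.4 and 3.5]{CRS} carries the ratio $1-c_\ell$ over to $k$ slots with separable click through rates (CTRs). Their \emph{Generalized IPA} has stability $2f_\ell$ on each slot and $f_\ell$ on each prefix of the slots.

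\paragraph{Fairness over sets of slots.}
Prefixes are the relevant sets when the benefit of seeing an ad decreases with the click rate of its slot. But sorting slots by click rate can interleave different formats and different parts of a page. Suppose that the odd slots display the full text of a job offer and the even slots display a thumbnail. One user could see the offer mostly in odd slots and a nearly identical user mostly in even slots, although their probabilities almost agree on every slot and on every prefix.

To exclude this, we ask that each ad's probability of appearing in $J$ be stable for \emph{every} set $J$ of slots. Equivalently, the distribution of the ad's position should be stable in total variation. This is called \emph{strong value stability}. Generalized IPA does not provide it uniformly in $k$: two users with $f_\ell(\lambda)=O(1/\log k)$ can differ by almost $1/4$ on a set of slots (Theorem~\ref{thm:ipa-lower}).

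\paragraph{Our guarantee.}
Our main result, Theorem~\ref{thm:main}, is that strong value stability, with a constant independent of $n$ and $k$, can be added at an arbitrarily small cost in welfare. The table compares the guarantees. As in the theorems of \cite{CRS}, the two users share their slot-specific CTRs.

\begin{center}
\begin{tabular}{lcc}
\toprule
 & Guarantees of \cite{CRS} & Theorem~\ref{thm:main}\\
\midrule
prefix of the slots & $f_\ell$ & $f_\ell$\\
single slot, or interval of slots & $2f_\ell$ & $f_\ell$\\
arbitrary set of slots & $O(k)\,f_\ell$ & $C(\ell,\eps)\,f_\ell$\\
welfare ratio & $1-c_\ell$ & $1-(1+\eps)c_\ell$\\
\bottomrule
\end{tabular}
\end{center}

Under the per-slot bound $2f_\ell$ of \cite{CRS}, we therefore obtain strictly more welfare and strong value stability at once. For $\ell=1$ the ratio rises from $3/4$ to any number below $23/27$. If instead the bound $2f_\ell$ is imposed on every set of slots, we obtain a ratio of $1-O(\log\ell/\ell)$ for large $\ell$, against an upper bound of $1-\Omega(1/\ell)$. Our argument for intervals also applies to Generalized IPA itself, and removes the factor $2$ from \cite[Theorem 3.2]{CRS} at no cost in welfare (Theorem~\ref{thm:ipa-interval}).

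\paragraph{Sorting and shuffling.}
Our auction discounts each effective value by an independent random factor and sorts the resulting scores. It then cuts the sorted list into blocks and shuffles each block. A small change in an advertiser's rank is now harmless unless the rank crosses a cut. Stability thus calls for few cuts among nearly equal scores, while welfare calls for cuts where the scores drop and a significant number of clicks is at stake. The cuts must also be stable themselves, and no advertiser may lose by raising its bid. We give one formula for the probability of a cut that meets all four requirements.

\paragraph{The role of slot-specific CTRs.}
Generalized IPA never looks at the slot-specific CTRs, whereas our cuts depend on them. The dependence is continuous, so users with multiplicatively close slot-specific CTRs are still treated similarly (Theorem~\ref{thm:beta}). Some dependence is necessary. With enough slots, a truthful constant-factor approximation that ignores these CTRs has a constant disparity, on some set of slots, between arbitrarily similar users (Theorem~\ref{thm:impossible}).

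\paragraph{Limitations.}
We do not settle whether $\eps=0$ is possible, or whether the factor $\log\ell$ above can be removed. Our absolute constants are large and not optimized. We do not retain the guarantee of \cite[Section 4]{CRS} for users with arbitrarily different preferences, and Theorem~\ref{thm:impossible} shows that it cannot be retained as defined there.

\paragraph{Organization of the paper.}
Section~\ref{sec:model} fixes the model. Section~\ref{sec:sas} gives the auction with its fairness and welfare guarantees. Section~\ref{sec:beta} treats users with different slot-specific CTRs, and Section~\ref{sec:pay} treats truthfulness and payments. Section~\ref{sec:ipa} returns to Generalized IPA. The longer proofs are in the appendix.

\subsection*{Related Work}

Individual fairness is due to Dwork et al.\ \cite{DHPRZ}. Chawla, Ilvento and Jagadeesan \cite{CIJ} brought it to sponsored search, and \cite{CJ,CRS} are the papers closest to ours. These three papers also consider total variation over sets of \emph{advertisers} in one slot. That is a different requirement, which we do not address. The name ``strong value stability'' and an $\ell_1$ form of the definition appear in a suppressed passage of the arXiv source file of \cite{CRS}, with a note, given without proof, that Generalized IPA violates it.

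Stable selection has also been studied outside auctions. Epasto et al.\ \cite{EMMZ} trade approximation against Lipschitz continuity when one item is chosen. Goldberg, Fanti and Shah \cite{GFS} do so for the marginal probabilities of an unordered selection. Devic et al.\ \cite{DKKS} bound the change in each entry of a ranking matrix. The last two papers measure the input perturbation in $\ell_1$, whereas our bounds do not grow with the number of bids that change.

Several of our tools have precedents. Exponential perturbations, and the analysis that shifts their density, are familiar from Kalai and Vempala \cite{KV}. Multiplicatively perturbed scores have recently been used in generalized second-price auctions \cite{SGSP}. Our coupling of cuts resembles the one behind min-wise hashing \cite{Broder}. Our impossibility proof uses the homogeneous-set technique of Alon et al.\ \cite{ALMM}, and its main lemma is a relative of lower bounds for the private interior point problem \cite{BNSV,CLNSS}.

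\section{Models and Definitions}\label{sec:model}

We use the position auction model of \cite{CRS}. There are $k$ slots and $n\ge k$ advertisers. Advertiser $i$ has value $v_i>0$ for a click by the current user; zero values are handled in Section~\ref{sec:pay}. A mechanism fills the slots with distinct ads, at random. We write $M_{i,j}$ for the probability that ad $i$ gets slot $j$, and $M_i(J)=\sum_{j\in J}M_{i,j}$.

\paragraph{Separable click through rates.}
Ad $i$ in slot $j$ is clicked with probability $\alpha_i\beta_j$, where $\alpha_i>0$, $1\ge\beta_1\ge\dots\ge\beta_k\ge0$ and $\beta_1>0$. The platform knows $\alpha$ and $\beta$. We put $\beta_j=0$ for $j>k$. The \emph{effective value} of advertiser $i$ is $\ev_i=\alpha_iv_i$. A mechanism is \emph{scale-free} if scaling all values by a common factor leaves $M$ unchanged.

\paragraph{Truthfulness.}
By Myerson's lemma \cite{Myerson}, truthful payments exist exactly when each advertiser's expected number of clicks $\alpha_i\sum_j\beta_jM_{i,j}$ is nondecreasing in $v_i$. A mechanism is \emph{universally truthful} if it remains truthful after its random choices are fixed.

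\subsection{Social Welfare}

The welfare of $M$ is $SW=\sum_{i,j}\ev_i\beta_jM_{i,j}$. Its maximum is $\opt=\sum_{j\le k}\beta_j\ev_{(j)}$, where $\ev_{(j)}$ is the $j$th largest effective value. A mechanism is an \emph{$\eta$-approximation} if $SW\ge\eta\cdot\opt$ for all $v,\alpha,\beta$.

\subsection{Fairness}

The \emph{distance} between users with effective values $\ev$ and $\ev'$ is $\lambda=\max_i\max\{\ev_i/\ev_i',\ev_i'/\ev_i\}$. We denote their allocation matrices by $M$ and $M'$.

\begin{definition}[Interval Value Stability]
A mechanism is interval value stable with respect to $f$ if, for any two users at distance $\lambda$ with the same $\beta$,
\begin{equation}\label{eq:stable}
|M_i(J)-M_i'(J)|\le f(\lambda)
\end{equation}
for every advertiser $i$ and every set $J\subseteq[k]$ of consecutive slots.
\end{definition}

With $f=f_\ell$, this implies both notions that \cite{CRS} proves for Generalized IPA. Their \emph{value stability} is \eqref{eq:stable} for singletons, with $2f_\ell$ on the right. Their \emph{ordered value stability} is the bound $|\sum_jh_j(M_{i,j}-M'_{i,j})|\le f_\ell(\lambda)$ for nonincreasing $h\in[0,1]^k$. It follows by integrating \eqref{eq:stable} over the level sets of $h$.

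\begin{definition}[Strong Value Stability]
A mechanism is strongly value stable with respect to $f$ if, for any two users at distance $\lambda$ with the same $\beta$, inequality \eqref{eq:stable} holds for every advertiser $i$ and every $J\subseteq[k]$.
\end{definition}

This is ordered value stability without the assumption that $h$ is monotone. If row $M_i$ is read as a distribution on the $k$ slots and the outcome ``not shown'', the condition says that $\TV(M_i,M_i')\le f(\lambda)$, where $\TV$ is total variation distance.

\section{Sort-and-Shuffle}\label{sec:sas}

This section presents our mechanism and the following theorem. Proofs omitted here are in Appendix~\ref{app:sas}.

\begin{theorem}\label{thm:main}
Let $\ell>0$ and $\eps\in(0,1]$. For all $n\ge k$ and all separable CTRs, Sort-and-Shuffle with parameters $(\ell,\eps)$ is scale-free and universally truthful, and it is
\begin{enumerate}
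\item[(i)] interval value stable with respect to $f_\ell$;
\item[(ii)] strongly value stable with respect to $C(\ell,\eps)f_\ell$, where
$C(\ell,\eps)=O\big(\eps^{-4}(1+1/\ell)^2\log(2+\ell)\big)$ with an absolute implied constant;
\item[(iii)] a $\big(1-(1+\eps)c_\ell\big)$-approximation to social welfare.
\end{enumerate}
\end{theorem}

The three parts are Theorems~\ref{thm:interval}, \ref{thm:strong} and \ref{thm:welfare}. Truthfulness is Theorem~\ref{thm:truthful}.

\subsection{The Mechanism}

We use the constants
\begin{equation}\label{eq:params}
p=\frac{\eps\ell}{20},\qquad \nu=\ell-4p,\qquad q=\frac{p}{1+p},\qquad K=1+25000\,\eps^{-4}\Big(1+\frac1\ell\Big)^2 .
\end{equation}
Note that $p\le\nu\le\ell$. The slots are weighted according to
\[
B_j=\beta_1+\dots+\beta_j,\qquad Z_j=B_j^{\,q},\qquad \mu_j=Z_j-Z_{j-1},\qquad B_0=Z_0=0.
\]
Given sorted scores $Y_1\ge\dots\ge Y_n>0$, the \emph{cut probabilities} for $1\le j<k$ are
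\begin{equation}\label{eq:pi}
\pi_j=\min\Big\{1,\frac{K\mu_j}{D_j}\Big\},\qquad\text{where}\quad D_j=(1-q)Z_j+\sum_{r=j+1}^k\mu_r\Big(\frac{Y_r}{Y_j}\Big)^p .
\end{equation}
We also set $\pi_0=\pi_k=\pi_n=1$, and $\pi_j=0$ for $k<j<n$. The sum in $D_j$ is a soft measure of the weight of later positions whose scores are comparable to $Y_j$. Cuts are rare where this weight is large. The first term of $D_j$ limits the number of cuts just before a sharp drop in the scores.

\begin{algorithm}[ht]
\textbf{Input:} bids $v$, CTRs $\alpha$ and $\beta$, parameters $\ell$ and $\eps$\;
Draw independent exponential variables $\xi_i$ of rate $\nu$, and give advertiser $i$ the \emph{score} $S_i=\ev_ie^{-\xi_i}$\;
\emph{Rank} the advertisers by decreasing score, breaking ties by index, and let $Y_j$ be the score at rank $j$\;
Draw independent uniform $u_0,\dots,u_n\in(0,1)$, and call $j$ a \emph{cut} if $u_j\le\pi_j$\;
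For consecutive cuts $a<b$, call the set of ranks $(a,b]$ a \emph{block}\;
Draw a uniformly random priority order on the advertisers, and reorder each block by priority\;
Give slot $j\le k$ to the advertiser now in position $j$\;
\caption{Sort-and-Shuffle}
\end{algorithm}

\paragraph{Feasibility.}
Every run fills all $k$ slots with distinct ads. The ranks and the $\pi_j$ depend only on ratios of scores, so the mechanism is scale-free. Using suffix sums in \eqref{eq:pi}, a run takes $O(n\log n)$ operations, counting powers and random draws as unit cost.

\subsection{Fairness}

\begin{theorem}\label{thm:interval}
Sort-and-Shuffle is interval value stable with respect to $f_\ell$.
\end{theorem}

Treating the two ends of an interval separately would lose a factor of $2$. We avoid this by placing one run for the second user between two runs for the first. The next lemma shows that the three runs usually agree on the relevant blocks.

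\begin{lemma}\label{lem:coupling}
\begin{enumerate}
\item[(a)] If two score vectors satisfy $S\le S'\le e^dS$ coordinatewise, then their cut probabilities satisfy $e^{-pd}\pi_j\le\pi_j'\le e^{pd}\pi_j$ for all $j$.
\item[(b)] Suppose that several vectors of cut probabilities are used with the same $u_0,\dots,u_n$, and that at each $j$ the smallest probability is at least $\kappa$ times the largest. Fix $r$ ranks. With probability at least $\kappa^{2r}$, all the resulting partitions agree on the blocks containing these ranks.
\end{enumerate}
\end{lemma}

For arbitrary sets of slots we also use that the cuts are sparse. Over any range of scores of ratio $e^{1/\nu}$, the cut probabilities have a sum that is bounded independently of $n$, $k$ and $\beta$.

\begin{theorem}\label{thm:strong}
Sort-and-Shuffle is strongly value stable with respect to $C(\ell,\eps)f_\ell$, where $C(\ell,\eps)=240K(1+\ln(1+p))$.
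\end{theorem}

\subsection{Social Welfare}

\begin{theorem}\label{thm:welfare}
Sort-and-Shuffle is a $\big(1-(1+\eps)c_\ell\big)$-approximation to social welfare.
\end{theorem}

Let $b(j)$ be the last rank of the block containing $j$. We measure the damage done by shuffling through
\[
\Lambda=\sum_{j=1}^k\beta_j\big(Y_j-Y_{b(j)}\big).
\]
The first lemma below passes from this loss in scores to a loss in true values. The second shows that the loss is small.

\begin{lemma}\label{lem:transfer}
For every $\theta\in(0,1)$, we have $SW\ge\big(1-\frac{c_\nu}{1-\theta}\big)\opt-\frac1\theta\E[\Lambda]$.
\end{lemma}

\begin{lemma}\label{lem:loss}
For all fixed scores, the expectation over the cuts satisfies $\E[\Lambda]\le\frac{2(1+p)}{p^2(K-1)}\sum_{j\le k}\beta_jY_j$.
\end{lemma}

Other choices of parameters in Theorem~\ref{thm:main} give the following tradeoffs.

\begin{corollary}\label{cor:tradeoffs}
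Let $\ell>0$. Each of the following is achieved by a universally truthful mechanism, with constants independent of $n$, $k$ and the separable CTRs.
\begin{enumerate}
\item[(a)] For any $a>1$: a welfare ratio strictly above $1-c_\ell$, interval value stability with respect to $af_\ell$, and strong value stability with respect to $O_{a,\ell}(1)f_\ell$.
\item[(b)] For large $\ell$: strong value stability with respect to $2f_\ell$, and a welfare ratio of $1-O(\log\ell/\ell)$.
\item[(c)] Strong value stability with respect to $f_\ell$, and a welfare ratio that is positive for every $\ell$ and is $1-O(\log^2\ell/\ell)$ for large $\ell$.
\end{enumerate}
\end{corollary}

\begin{remark}
The losses in (b) and (c) are optimal up to the logarithmic factors.
\end{remark}
\begin{proof}
We use the single-slot argument of \cite{CJ}, with $n\ge4$. When all effective values are $1$, some advertiser wins with probability at most $1/4$. Raise its value to $\lambda=e^{1/(8\ell)}$ and lower the others to $1/\lambda$. Since $2f_\ell(\lambda)\le1/2$, it now wins with probability at most $3/4$. The fraction of welfare lost is at least $(1-\lambda^{-2})/4$, which is $\Omega(1/\ell)$ for $\ell\ge1$.
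\end{proof}

\section{Fairness for users with different slot-specific CTRs}\label{sec:beta}

We now let the two users have different vectors $\beta$ and $\beta'$. If these are multiplicatively close, our guarantees survive with a small additive error.

\begin{theorem}\label{thm:beta}
Suppose that two users are at distance $\lambda$ and that $\beta_j/\zeta\le\beta'_j\le\zeta\beta_j$ for all $j$, where $\zeta\ge1$. Then the bounds on $|M_i(J)-M'_i(J)|$ in Theorems~\ref{thm:interval} and \ref{thm:strong} hold with an additional term $1-\zeta^{-8}$.
\end{theorem}
\begin{proof}
By the triangle inequality, it suffices to change $\beta$ alone. Fix the scores. Each $Z_j$ changes by a factor of at most $\zeta$. Each $\mu_j=q\beta_j\int_0^1(B_{j-1}+t\beta_j)^{q-1}dt$ changes by a factor of at most $\zeta^2$. Hence each $\pi_j$ changes by a factor of at most $\zeta^4$. By Lemma~\ref{lem:coupling}(b), the block containing advertiser $i$ is unchanged with probability at least $\zeta^{-8}$.
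\end{proof}

One might hope to allow arbitrary $\beta$ and $\beta'$ with no additional error. Users with equal effective values would then have equal allocations, so $M$ could not depend on $\beta$. The next theorem rules this out, even for a small constant fraction of the welfare. Its proof is in Appendix~\ref{app:beta}.

\begin{theorem}\label{thm:impossible}
For every $\eta\in(0,1]$ and $\lambda>1$ there is a $k_0$ such that the following holds whenever $n\ge k\ge k_0$. Consider a mechanism that is truthful and an $\eta$-approximation for every $\beta$, and whose allocation matrix does not depend on $\beta$. Then there are two users at distance at most $\lambda$, an advertiser $i$ and a set $J\subseteq[k]$ with $|M_i(J)-M'_i(J)|>\eta/8$.
\end{theorem}

The preference-aligned fairness of \cite[Definition 4.1]{CRS} also forces $M$ to be independent of $\beta$, as one sees by applying it in both directions with $\alpha=\alpha'$. It is therefore incompatible with the guarantees of Theorem~\ref{thm:main} whenever the welfare ratio there is positive.

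\section{Computing payments}\label{sec:pay}

An advertiser's bid affects the cuts as well as its own rank. Formula \eqref{eq:pi} makes the two effects point in the same direction.

\begin{theorem}\label{thm:truthful}
For every fixed outcome of the random draws in Sort-and-Shuffle, an advertiser's final position is nonincreasing in its bid. Thus the mechanism is universally truthful. Its payments can be computed with polynomially many arithmetic operations and powers.
\end{theorem}
\begin{proof}
Fix the draws and the other bids. Let advertiser $i$ have rank $\rho$ in the block $(a,b]$. An increase in its bid decomposes into steps of two kinds.

In the first kind, $Y_\rho$ increases and $\rho$ stays fixed. Then $D_j$ weakly increases for $j<\rho$, weakly decreases for $j=\rho$, and is unchanged for $j>\rho$. So cuts before $\rho$ can only disappear, a cut at $\rho$ can only appear, and later cuts are unaffected. In the second kind, $i$ overtakes an advertiser with the same score. Then $\rho$ decreases by one, while $Y$ and the cuts are unchanged. Neither kind of step increases $a$ or $b$.

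Number the other advertisers $1,\dots,n-1$ in rank order. The final position of $i$ is
\[
1+a+\big|\{t:\ a<t<b,\ \text{the $t$th other advertiser has priority over } i\}\big|.
\]
This expression is nondecreasing in $a$ and in $b$, which proves monotonicity.

Let $x_i(z)$ be the click probability of $i$ when it bids $z$, with the draws fixed. Myerson's payment is $v_ix_i(v_i)-\int_0^{v_i}x_i(z)\,dz$. The function $x_i$ vanishes while $\rho>k$. On each of the at most $k$ remaining bid intervals with constant $\rho$, every $D_j$ has the form $A+A'z^{p}$ or $A+A'z^{-p}$ with known coefficients. The test $u_j\le\pi_j$ therefore changes its outcome at most once on the interval, at a point given in closed form. So $x_i$ is a step function with $O(k^2)$ known breakpoints, and the integral is a finite sum.
\end{proof}

\paragraph{Zero bids.}
If only $n_+$ bids are positive, run the mechanism on these bids and the first $\min\{k,n_+\}$ slots, and list the zero bidders afterwards in random order. This preserves monotonicity and the welfare ratio. It also preserves fairness, since two users at finite distance (with $0/0=1$) have the same zero bidders.

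\section{Inverse Proportional Allocation}\label{sec:ipa}

We finish by determining which of our guarantees Generalized IPA satisfies. Proofs are in Appendix~\ref{app:ipa}. We use the description of the mechanism in \cite[Section 5]{CRS}. Put
\begin{equation}\label{eq:Phi}
\Phi(\tau)=\sum_{t=1}^n\max\{0,\,1-\tau/\ev_t^{\,\ell}\},
\end{equation}
and let $\tau_j\ge0$ solve $\Phi(\tau_j)=j$. Generalized IPA with parameter $\ell$ is the rule with $M_i([j])=\max\{0,1-\tau_j/\ev_i^{\,\ell}\}$ for all $j\in[k]$.

\begin{theorem}\label{thm:ipa-interval}
Generalized IPA with parameter $\ell$ is interval value stable with respect to $f_\ell$.
\end{theorem}

For arbitrary sets, Theorem~\ref{thm:impossible} already excludes a bound that is uniform in $k$. A direct example gives an explicit rate.

\begin{theorem}\label{thm:ipa-lower}
Let $\ell>0$ and $n=k=32^{2m}$. There are two users with $f_\ell(\lambda)\le2/m$ and a set $J\subseteq[k]$ for which Generalized IPA with parameter $\ell$ has $M_1(J)-M'_1(J)\ge1/4-o(1)$ as $m\to\infty$. Strong value stability with respect to $Cf_\ell$ thus requires $C=\Omega(\log k)$ on these instances.
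\end{theorem}

\appendix

\section{Deferred Proofs from Section~\ref{sec:sas}}\label{app:sas}

Ties between scores have probability zero, and we ignore them in this appendix.

\subsection{Fairness}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
(a) The sorted vectors also satisfy $Y\le Y'\le e^dY$. Each ratio $Y_r/Y_j$ therefore changes by a factor of at most $e^d$. So $D_j$, and with it $\pi_j$, changes by a factor of at most $e^{pd}$.

(b) Mark $j$ if it is a cut in at least one partition, and condition on the set of marks. The $u_j$ remain independent, and each mark is a cut in all partitions with probability at least $\kappa$. For each given rank $\rho$, consider the last mark smaller than $\rho$ and the first mark that is at least $\rho$. If these at most $2r$ marks are cuts in all partitions, the blocks agree.
\end{proof}

In the next two proofs, the users are at distance $\lambda$ and we put $d=2\ln\lambda$, so that $f_\ell(\lambda)=1-e^{-\ell d}$. Because the mechanism is scale-free, we may multiply $\ev'$ by $\lambda$ and assume
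\begin{equation}\label{eq:box}
\ev\le\ev'\le e^d\,\ev.
\end{equation}
We fix an advertiser $i$ and write $s=\ln(\ev_i'/\ev_i)\in[0,d]$.

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
Let $J=\{j_1,\dots,j_2\}$. Given that $i$ lies in the block $(a,b]$, its final position is uniform on that block. We may therefore represent the position as $\sigma=a+\lceil\omega(b-a)\rceil$, with an independent $\omega$ uniform on $(0,1]$. Consider three runs that share $\omega$, all $u_j$, and all $\xi_t$ with $t\ne i$:
\begin{enumerate}
\item the first user, with noise $\xi_i$ for advertiser $i$;
\item the second user, with noise $\xi_i+s$ for advertiser $i$;
\item the first user, with noise $\xi_i+d$ for advertiser $i$.
\end{enumerate}
Their score vectors satisfy $S^{1}\le S^{2}\le e^dS^{3}\le e^dS^{1}$, and the vectors $S^1$, $S^2$, $e^dS^3$ have the same $i$th coordinate. Hence the ranks of $i$ satisfy $\rho_1\le\rho_2\le\rho_3$. By Lemma~\ref{lem:coupling} and scale-freeness, with probability at least $e^{-4pd}$ the three runs agree on the blocks containing $j_1$ and $j_2$.

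Suppose they agree, and let $\sigma_1,\sigma_2,\sigma_3$ be the three positions. If $\sigma_2<j_1$, then $\rho_2$ lies in or before the block of $j_1$. So either $\rho_1$ lies before this block, or both ranks lie in it and $\sigma_1=\sigma_2$. In both cases $\sigma_1<j_1$. In the same way, $\sigma_2>j_2$ implies $\sigma_3>j_2$. It follows that
\[
e^{-4pd}\le\Pr[\sigma_1<j_1]+\Pr[\sigma_2\in J]+\Pr[\sigma_3>j_2].
\]
For $0\le x\le d$, the density of $\xi_i+x$ is at most $e^{\nu d}$ times the density of $\xi_i$. Each probability on the right is thus at most $e^{\nu d}$ times the probability of the same event in an ordinary run for that user. The first and third events are disjoint ways for the first user to miss $J$, so
\begin{equation}\label{eq:three}
\Pr[\sigma_1<j_1]+\Pr[\sigma_2\in J]+\Pr[\sigma_3>j_2]\le e^{\nu d}\big(1-M_i(J)+M'_i(J)\big).
\end{equation}
We conclude that $M_i(J)-M_i'(J)\le1-e^{-(\nu+4p)d}=f_\ell(\lambda)$. Exchanging the two original users gives the other direction.
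\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Put $\Gamma=K(1+\ln(1+p))$. Since $2f_\ell(\lambda)\ge\min\{1,\ell d\}$, it suffices to prove that $\TV(M_i,M'_i)\le120\,\Gamma\ell d$ when $\ell d\le1$. In that case $d\le1/\nu$.

\emph{Reduction to separating cuts.} Use the same noise $\xi$ for both users. Let $\rho,\rho'$ be the ranks of $i$ and let $Y,Y'$ be the sorted scores. Let $Q(r,Y)$ be the law of a uniform element of the block containing $r$, when the cuts are drawn according to $Y$. Lemma~\ref{lem:coupling} gives
\[
\TV\big(Q(\rho',Y),Q(\rho',Y')\big)\le1-e^{-2pd}\le2pd.
\]
Say that $j$ \emph{separates} if exactly one of $\rho,\rho'$ is at most $j$. The two ranks lie in the same block unless some separating $j$ is a cut. With $k'=\min\{k,n-1\}$, we obtain
\begin{equation}\label{eq:sep}
\TV(M_i,M'_i)\le2pd+\E\sum_{j=1}^{k'}\pi_j(Y)\,\one[j\text{ separates}].
\end{equation}

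\emph{The probability of separating.} Condition on all $\xi_t$ with $t\ne i$. Let $T_j$ and $T'_j$ be the $j$th largest scores among advertisers other than $i$ for the two users. Then $T_j\le T'_j\le e^dT_j$. Position $j$ separates only if $\ln S_i$ lies between $\ln T_j$ and $\ln T'_j-s$. This interval has length at most $d$ and has $\ln T_j$ as an endpoint.

For each integer $g$, let
\[
G_g=\big\{j\in[k']:\ g-1\le\nu\ln(\ev_i/T_j)<g\big\}.
\]
Each $G_g$ consists of consecutive positions. If $g<0$, no member of $G_g$ separates, because $S_i\le\ev_i$ and $d\le1/\nu$. If $g\ge0$, a member of $G_g$ separates only when $\xi_i$ falls in a given interval of length at most $d$, on which $\nu\xi_i\ge g-2$. This has probability at most $\nu d\,e^{2-g}$.

\emph{The cuts in one group.} Fix a nonempty $G_g$ with largest element $b$, and suppose that $j\in G_g$ separates, where $j<k$. Then $Y_j\le\max\{T_j,S_i\}\le e^dT_j$. For $j<r\le b$ we also have $Y_r\ge T_r\ge e^{-1/\nu}T_j$. Since $p\le\nu$, this gives $(Y_r/Y_j)^p\ge e^{-2}$, and so
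\[
D_j\ge e^{-2}\big((1-q)Z_j+Z_b-Z_j\big)=e^{-2}(Z_b-qZ_j).
\]
Now use the inequality $\min\{1,Ax/y\}\le(A+1)x/(x+y)$, valid for $A,x\ge0$ and $y>0$. Together with $\mu_j+Z_b-qZ_j\ge Z_b-qZ_{j-1}$, it yields
\[
\pi_j(Y)\le\frac{(e^2K+1)\mu_j}{Z_b-qZ_{j-1}}\le9K\int_{Z_{j-1}}^{Z_j}\frac{dz}{Z_b-qz}.
\]
The right side does not depend on $\xi_i$. Its sum over the group is at most
\[
9K\int_0^{Z_b}\frac{dz}{Z_b-qz}=\frac{9K}{q}\ln\frac1{1-q}=9K\Big(1+\frac1p\Big)\ln(1+p)\le9\Gamma.
\]
The forced cut at $k$ adds at most $1\le\Gamma$.

Thus $G_g$ contributes at most $10\,\Gamma\nu d\,e^{2-g}$ to the expectation in \eqref{eq:sep}. Since $\sum_{g\ge0}e^{2-g}<12$, we get $\TV(M_i,M'_i)\le2pd+120\,\Gamma\nu d\le120\,\Gamma\ell d$.
\end{proof}

\subsection{Social Welfare}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
Let $\gamma_j=\beta_j-\beta_{j+1}\ge0$. Let $W_j$ be the total effective value placed in the first $j$ slots, and let $O_j=\ev_{(1)}+\dots+\ev_{(j)}$. Then $SW=\sum_{j\le k}\gamma_j\E[W_j]$ and $\opt=\sum_{j\le k}\gamma_jO_j$.

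Put $L_j=0$ if $j$ is a cut. Otherwise let $(a,b]$ be the block of $j$, and put $L_j=\sum_{a<r\le j}(Y_r-Y_b)$. Exchanging the order of summation gives
\[
\sum_{j\le k}\gamma_jL_j=\sum_{r\le k}(\beta_r-\beta_{b(r)})(Y_r-Y_{b(r)})\le\Lambda.
\]
It therefore suffices to prove, for each $j\le k$, that
\begin{equation}\label{eq:prefix}
\E\Big[W_j+\frac{L_j}{\theta}\Big]\ge\Big(1-\frac{c_\nu}{1-\theta}\Big)O_j.
\end{equation}
This is immediate if $j=n$, so let $j<n$.

Fix a set $N$ of $j$ advertisers with the largest effective values. Let $T^{(i)}$ be the $j$th largest score among advertisers other than $i$. Call $i$ a \emph{clear winner} if
\[
i\in N,\qquad S_i>T^{(i)},\qquad S_i-T^{(i)}\ge\theta\big(\ev_i-T^{(i)}\big).
\]
A clear winner has rank at most $j$ and has $T^{(i)}=Y_{j+1}$. For $r\le j$, let $w_r$ be the effective value of the advertiser of rank $r$ if it is a clear winner, and let $w_r=Y_r$ otherwise. Scores never exceed effective values, so $w_r$ is at most that advertiser's effective value.

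We claim that $W_j+L_j/\theta\ge\sum_{r\le j}w_r$. If $j$ is a cut, the first $j$ ranks fill the first $j$ slots, and the claim holds. Otherwise $a<j<b$, and $W_j\ge\sum_{r\le a}w_r+(j-a)Y_b$. It remains to check that $w_r-Y_b\le(Y_r-Y_b)/\theta$ for $a<r\le j$. This is trivial when $w_r=Y_r$. For a clear winner, since $Y_{j+1}\ge Y_b$,
\[
w_r-Y_b\le\frac{Y_r-Y_{j+1}}{\theta}+(Y_{j+1}-Y_b)\le\frac{Y_r-Y_b}{\theta}.
\]
The claim follows.

Next, $w_r\ge Y_j\ge T^{(i)}$ for all $r\le j$ and all $i$. Matching the ranks $r\le j$ not held by clear winners with the members of $N$ that are not clear winners gives
\[
\sum_{r\le j}w_r\ge\sum_{i\in N}\Big(\ev_i\,\one[i\text{ is a clear winner}]+T^{(i)}\,\one[i\text{ is not}]\Big).
\]
Fix $i\in N$ and condition on $T^{(i)}=\tau\ev_i$, which is independent of $\xi_i$. If $\tau\ge1$, the $i$th summand is at least $\ev_i$. If $\tau<1$, put $\tau'=\tau+\theta(1-\tau)$. Advertiser $i$ fails to be a clear winner with probability $\Pr[e^{-\xi_i}<\tau']=(\tau')^\nu$. The summand then has expectation
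\[
\ev_i\big(1-(1-\tau)(\tau')^\nu\big)=\ev_i\Big(1-\frac{(1-\tau')(\tau')^\nu}{1-\theta}\Big)\ge\ev_i\Big(1-\frac{c_\nu}{1-\theta}\Big).
\]
Summing over $N$ proves \eqref{eq:prefix}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
For $t>0$, let $\rho(t)=|\{j\le k:Y_j>t\}|$, and define
\[
U(t)=B_{\rho(t)},\qquad h(t)=\sum_{r=\rho(t)+1}^k\mu_r(Y_r/t)^p,\qquad H(t)=(1-q)U(t)^q+h(t).
\]
With $V=\sum_{j\le k}\beta_jY_j$, we have
\[
V=\int_0^\infty U(t)\,dt,\qquad \E[\Lambda]=\int_0^\infty\sum_{s\le\rho(t)}\beta_s\Pr[b(s)>\rho(t)]\,dt.
\]

\emph{A fixed level.} Fix $t$ and omit it from the notation. The last integrand vanishes if $\rho\in\{0,k\}$, so assume $0<\rho<k$. For $j\le\rho$ we have $Y_j>t$, and hence $D_j\le H+Z_\rho-Z_j$. The inequality $x\ge\ln(1+x)$ then gives
\[
1-\pi_j\le\exp\Big(-\frac{K\mu_j}{H+Z_\rho-Z_j}\Big)\le\Big(\frac{H+Z_\rho-Z_j}{H+Z_\rho-Z_{j-1}}\Big)^K.
\]
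The event $b(s)>\rho$ says that none of $s,\dots,\rho$ is a cut. The cuts are independent and the product of these bounds telescopes, so
\[
\sum_{s\le\rho}\mu_s\Pr[b(s)>\rho]\le\sum_{s\le\rho}\mu_s\Big(\frac{H}{H+Z_\rho-Z_{s-1}}\Big)^K\le\int_0^\infty\Big(\frac H{H+x}\Big)^Kdx=\frac H{K-1}.
\]
By concavity, $\mu_s\ge q\beta_sB_s^{q-1}\ge q\beta_sU^{q-1}$ for $s\le\rho$. Consequently,
\begin{equation}\label{eq:level}
\E[\Lambda]\le\frac1{q(K-1)}\int_0^\infty U(t)^{1-q}H(t)\,dt.
\end{equation}

\emph{Integrating over levels.} Observe that
\[
U(t)^q+h(t)=\sum_{r\le k}\mu_r\min\{1,(Y_r/t)^p\}=\int_0^1px^{p-1}U(xt)^q\,dx.
\]
H\"older's inequality gives $\int_0^\infty U(t)^{1-q}U(xt)^q\,dt\le V^{1-q}(V/x)^q=Vx^{-q}$. Therefore
\[
\int_0^\infty U^{1-q}(U^q+h)\,dt\le V\int_0^1px^{p-q-1}dx=\frac{p}{p-q}\,V=\Big(1+\frac1p\Big)V.
\]
Since $H=(U^q+h)-qU^q$, the integral in \eqref{eq:level} is at most $(1-q+1/p)V\le2V/p$. Substituting $q=p/(1+p)$ finishes the proof.
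\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:welfare}]
Apply Lemma~\ref{lem:transfer} with $\theta=\eps/5$, and note that $\nu=(1-\eps/5)\ell$. The function $xc_x=(1+1/x)^{-(1+x)}$ is increasing, so $c_\nu\le c_\ell\,\ell/\nu$. By convexity in $\eps\in[0,1]$,
\[
\frac{c_\nu}{1-\theta}\le\frac{c_\ell}{(1-\eps/5)^2}\le\Big(1+\frac9{16}\eps\Big)c_\ell.
\]
Also $\sum_j\beta_jY_j\le\opt$ and $c_\ell\ge1/(e(1+\ell))$. Lemma~\ref{lem:loss} and \eqref{eq:params} give
\[
\frac{\E[\Lambda]}{\theta\cdot\opt}\le\frac{4000(1+\ell)}{\eps^3\ell^2(K-1)}=\frac{0.16\,\eps}{1+\ell}\le\frac7{16}\eps c_\ell.
\]
The two losses add up to at most $(1+\eps)c_\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoffs}]
(a) The number $c_x$ is strictly decreasing in $x$. Apply Theorem~\ref{thm:main} with parameters $(a\ell,\eps)$, where $(1+\eps)c_{a\ell}<c_\ell$. Bernoulli's inequality gives $f_{a\ell}\le af_\ell$.

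For (b) and (c), use parameters $(\ell_0,1)$ with $\ell_0\ge1$. The welfare ratio is at least $1-2c_{\ell_0}\ge1-1/(1+\ell_0)$. With $d=2\ln\lambda$, we have $\TV(M_i,M'_i)\le\min\{1,Ld\}$, where $L=C(\ell_0,1)\,\ell_0=O(\ell_0\log(2+\ell_0))$.

(b) For large $\ell$, choose $\ell_0=\Theta(\ell/\log\ell)$ with $L\le\ell$. Then $\min\{1,Ld\}\le2f_\ell(\lambda)$.

(c) Run the mechanism with probability $1-e^{-\ell/L}$, and otherwise assign the slots uniformly at random, free of charge. The total variation distance is now at most $(1-e^{-\ell/L})\min\{1,Ld\}$. This is at most $1-e^{-\ell d}$, because the latter is increasing and concave in $d$. Taking $\ell_0=1$ gives a positive ratio for every $\ell$. For large $\ell$, take $\ell_0=\Theta(\ell/\log^2\ell)$ with $L\le\ell/\ln\ell$. The loss is then at most $1/\ell+1/(1+\ell_0)$.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:beta}}\label{app:beta}

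We use the finite Ramsey theorem \cite{Ramsey}. For all $r$, $h$ and $c$ there is an $R$ such that every $c$-coloring of the $r$-subsets of $[R]$ has an $h$-element set whose $r$-subsets all share one color. We first deduce that a random number which is insensitive to interlacing changes of a set must, for some set, rarely fall within the range of that set.

\begin{lemma}\label{lem:ramsey}
For all integers $m,N\ge1$ and all $\delta>0$, there is an $R=R(m,N,\delta)$ with the following property. Suppose that for each $z\in[N]$ and each $m$-subset $S\subseteq[R]$ we are given a distribution $P^z_S$ on $\{0,1,2,\dots\}\cup\{\infty\}$. Then there are $s_1<s_1'<\dots<s_m<s'_m$ in $[R]$ such that, for all $z\in[N]$ and $r\in[m]$,
\[
P_S^z([s_1,s_r])\le\TV\big(P^z_S,P^z_{S_r}\big)+\delta,
\]
where $S=\{s_1,\dots,s_m\}$ and $S_r=\{s'_1,\dots,s'_r,s_{r+1},\dots,s_m\}$.
\end{lemma}
\begin{proof}
Let $\gamma=\delta/(2m)$. Color each set $F=\{x_0<\dots<x_m\}$ by the list of numbers $P^z_{F\setminus\{x_g\}}([0,x_g])$, over all $z$ and $g$, each rounded down to a multiple of $\gamma$. The number of colors does not depend on $R$. For large $R$ there is a monochromatic set of size $4m+1$, which we write as
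\[
y_0<s_1<y_1<s_1'<y_2<s_2<y_3<s'_2<\dots<s'_m<y_{2m}.
\]
Let $S^*$ be an $m$-subset of this set that avoids $[y_{g-1},y_g]$. Then $y_{g-1}$ has the same index in $S^*\cup\{y_{g-1}\}$ as $y_g$ has in $S^*\cup\{y_g\}$. These two sets have the same color, so $P^z_{S^*}((y_{g-1},y_g])\le\gamma$.

Put $I=\bigcup_{g\le r}(y_{2g-2},y_{2g-1}]$. The set $S_r$ avoids the closure of each of these intervals, so $P^z_{S_r}(I)\le m\gamma$. The part of $[s_1,s_r]$ outside $I$ is covered by the intervals $(y_{2g-1},y_{2g}]$ with $g<r$, whose closures $S$ avoids. Hence
\[
P^z_S([s_1,s_r])\le P^z_S(I)+m\gamma\le\TV\big(P_S^z,P_{S_r}^z\big)+2m\gamma.\qedhere
\]
\end{proof}

The proof of Theorem~\ref{thm:impossible} applies this lemma twice: once to the numbers of advertisers at each value, and once to the locations of gaps in the values. Together, the two applications show that a highest bidder is rarely placed above a certain large gap. Truthfulness and the welfare guarantee force the opposite.

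\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Let $\delta=\eta/8$ and take all $\alpha_i=1$. Choose an integer $L\ge2$ with $\lambda^{-L}\le\delta$, and put
\[
R_1=R(L,1,\delta),\quad m=R_1L,\quad A=\lceil\lambda^m/\delta\rceil,\quad R_2=R\Big(m,\tbinom{R_1}{L},\delta\Big),\quad k_0=A^{R_2}.
\]
Suppose that $n\ge k\ge k_0$ and that $\TV(M_i,M'_i)\le\delta$ for all $i$ and all users at distance at most $\lambda$. Averaging the mechanism over all relabelings of the advertisers preserves every assumption. We may thus assume that advertisers with equal values receive equal rows. We may also take $\beta$ to be the indicator vector of any prefix $[j]$ without changing $M$. Hence $M_i([j])$ is nondecreasing in $v_i$, and
\begin{equation}\label{eq:prefix-welfare}
\sum_iv_iM_i([j])\ge\eta\,\big(v_{(1)}+\dots+v_{(j)}\big)\qquad\text{for all }j\le k.
\end{equation}

\emph{The instances.} Given $S=\{s_1<\dots<s_m\}\subseteq[R_2]$, divide the advertisers into levels so that levels $1,\dots,g$ together consist of advertisers $1,\dots,A^{s_g}$. Any remaining advertisers form level $m+1$. Write each $g\le m$ as $g=(t-1)L+c$ with $t\in[R_1]$ and $c\in[L]$, and call $t$ the \emph{period} of $g$. Given an $L$-subset $T\subseteq[R_1]$, let $v(S,T)$ give level $g$ the value $\lambda^{-x_g}$, where
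\[
x_g=(t-1)L+\min\big\{c-1,\ L-|T\cap[t]|\big\},\qquad x_{m+1}=m.
\]
These values are nonincreasing in $g$, and advertiser $1$ has value $1$.

Let $X=\lceil\log_A\sigma\rceil$ if advertiser $1$ gets slot $\sigma$, and let $X=\infty$ if it is not shown. Let $P^T_S$ be the law of $X$ on $v(S,T)$. Apply Lemma~\ref{lem:ramsey} to these laws, with $T$ in the role of $z$, and fix the resulting sets $S$ and $S_1,\dots,S_m$.

\emph{Choosing $T$.} Let $\Pi$ be the least $t\in[R_1]$ with $X\le s_{tL}$, or $\infty$ if there is none. Let $Q_T$ be the law of $\Pi$ on $v(S,T)$. A second application of Lemma~\ref{lem:ramsey}, with $r=L$, gives interlacing $L$-sets $T$ and $T'$ such that
\[
Q_T([\min T,\max T])\le\TV(Q_T,Q_{T'})+\delta.
\]
The counts $|T\cap[t]|$ and $|T'\cap[t]|$ differ by at most one for every $t$. So $v(S,T)$ and $v(S,T')$ are at distance at most $\lambda$, and the right side is at most $2\delta$. Fix this $T$.

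\emph{Earlier periods.} Put $r=(\min T-1)L$. If $r=0$, then $\Pi<\min T$ is impossible. Otherwise this event is $X\le s_r$. Advertiser $1$ is one of at least $A^{s_1}$ advertisers with equal rows, so it gets one of the first $A^{s_1-1}$ slots with probability at most $1/A$. That is, $P_S^T(X<s_1)\le1/A\le\delta$.

Replacing $S$ by $S_r$ only moves some advertisers from a level $g+1$ to level $g$, where $g\le r$. Since $x_g=g-1$ for all $g\le r+1$, values change by a factor of at most $\lambda$. The choice of $S$ gives $P^T_S([s_1,s_r])\le2\delta$.

Now put $t=\max T$ and $j=A^{s_{tL}}\le k$. Adding the three bounds shows that, on $v(S,T)$,
\[
M_1([j])=\Pr[\Pi\le t]\le5\delta.
\]

\emph{The contradiction.} All levels of period $t$ have the value $u=\lambda^{-(t-1)L}$, and all later levels have value at most $\lambda^{-L}u\le\delta u$. Lower the value of advertiser $1$ to $u$. By monotonicity, we still have $M_1([j])\le5\delta$. The same bound then holds for every advertiser of value $u$, and there are at most $j$ of these. At most $A^{s_{tL-1}}\le j/A$ advertisers have a larger value, and each such value is at most $1\le\lambda^mu$. Advertisers of smaller value occupy at most $j$ of the first $j$ slots. The left side of \eqref{eq:prefix-welfare} is therefore at most
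\[
5\delta ju+\frac jA\lambda^mu+\delta ju\le7\delta ju.
\]
The first $j$ advertisers all have value at least $u$, so the right side is at least $8\delta ju$. This is a contradiction.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:ipa}}\label{app:ipa}

Let $\xi$ be exponential with rate $\ell$, so that $\tau=\ev_i^{\,\ell}e^{-\ell\xi}$ is uniform on $(0,\ev_i^{\,\ell})$. The function $\Phi$ in \eqref{eq:Phi} is continuous, and strictly decreasing where it is positive. Hence $\Pr[\Phi(\tau)\le j]=\Pr[\tau\ge\tau_j]=M_i([j])$. Under Generalized IPA, the position of advertiser $i$ thus has the law of $\lceil\Phi(\tau)\rceil$, where positions beyond $k$ mean that the ad is not shown.

\begin{proof}[Proof of Theorem~\ref{thm:ipa-interval}]
Generalized IPA is scale-free, so we may assume \eqref{eq:box}. Let $\Phi'$ be the function \eqref{eq:Phi} for the second user. Then $\Phi(\tau)\le\Phi'(\tau)\le\Phi(e^{-\ell d}\tau)$. Round these three numbers up to obtain $\sigma_1\le\sigma_2\le\sigma_3$. They are the positions of $i$ for the first user with noise $\xi$, the second user with noise $\xi+s$, and the first user with noise $\xi+d$.

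For $J=\{j_1,\dots,j_2\}$, at least one of the events $\sigma_1<j_1$, $\sigma_2\in J$ and $\sigma_3>j_2$ occurs. The density comparison behind \eqref{eq:three} applies with $\ell$ in place of $\nu$, and gives $1\le e^{\ell d}(1-M_i(J)+M'_i(J))$. Thus $M_i(J)-M'_i(J)\le f_\ell(\lambda)$, and the other direction follows by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ipa-lower}]
Let $A=32$, and for advertiser $t$ put $g(t)=\lceil\log_At\rceil$. Give $t$ the level $\lceil g(t)/2\rceil$ for the first user and the level $\lfloor g(t)/2\rfloor$ for the second. An advertiser at level $r$ has $\ev_t^{\,\ell}=1-r/(2m)\in[1/2,1]$. The two levels of an advertiser differ by at most one. So $\lambda^\ell\le1+1/m$ and $f_\ell(\lambda)\le2/m$. Advertiser $1$ has effective value $1$ for both users, and its $\tau$ is uniform on $(0,1)$.

Let $r_0=O(\log m)$ be the least nonnegative integer with $A^{2r_0}\ge m$. Call $\tau$ \emph{good} if $\tau=1-(r+\theta)/(2m)$ for an integer $r$ with $r_0\le r<m$ and some $\theta\in[1/4,1]$. The good values lie in $[1/2,1]$ and have measure $3/8-o(1)$.

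Fix a good $\tau$, and put $x=2r$ for the first user and $x=2r+1$ for the second. Only the $A^x$ advertisers of level at most $r$ contribute to \eqref{eq:Phi}, and each contributes at least $1/(8m)$. Level $r-y$ has at most $A^{x-2y}$ advertisers, each contributing at most $(y+1)/m$. The sum in \eqref{eq:Phi} therefore lies between $A^x/(8m)$ and $2A^x/m$. Since $A^x\ge m$, the position of advertiser $1$ lies in
\[
I_x=\big[A^x/(8m),\ 3A^x/m\big].
\]
These intervals are pairwise disjoint because $A>24$.

Let $J\subseteq[k]$ consist of the integers in $\bigcup_{r_0\le r<m}I_{2r}$. For good $\tau$, the position lies in $J$ for the first user and outside $J$ for the second. For $\tau\le1/2$, the position for the second user is at least $A^{2m-1}/(8m)$, by monotonicity, and so again lies outside $J$. Hence $M_1(J)\ge3/8-o(1)$ and $M'_1(J)\le1/8+o(1)$. The last statement of the theorem follows because $m=(\log_2k)/10$.
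\end{proof}

\end{document}
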